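# Tight Multi-Pass Memory Bounds for Learning Problems with Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory lower bounds for several natural learning problems rest on the *core problem* of Brown, Bun, and Smith (COLT 2022). It has $k$ subpopulations, each of which hides at most $\rho$ fixed features among $d$. Li, Wang, and Zhang (COLT 2025) stated a lower bound of $\Omega(k^2d/(NL\rho^2))$ bits for classical algorithms that make $L$ passes over $N$ samples.

We extend this lower bound to quantum memory. For $N\ge k$, a learner with constant advantage needs
$$\Omega\left(\frac{k^3d}{N^2L^2\rho}+k\right)$$
qubits. A new algorithm matches this up to logarithmic factors, for every $L$ and every $N=\Omega(k\log d)$. Thus quantum memory gives essentially no saving with few passes and a near-minimal number of samples, but it can give an exponential saving on longer streams.

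We also treat learners that hold both bits and qubits. Up to a factor $(N/k)^{o(1)}$, the classical bound continues to hold, with $\rho$ in place of $\rho^2$, until the number of qubits comes within a factor $L$ of the first term above.

The main tool is a quantum information lower bound for the $\mathsf{Bit\text{-}Bias}$ problem that loses nothing in the number of players.

**Keywords:** Multi-pass streaming algorithm, Agnostic learning, Quantum memory, Information complexity

## 1. Introduction

A streaming learner reads $N$ i.i.d. samples, in the same order in each of $L$ passes, and keeps a bounded memory between samples. Brown et al. (2022) showed that a one-pass learner may need far more memory than it takes to write down a sample or the final hypothesis. Their bounds all come from the following problem. We use its formal version, Task C in Definition 13 of Li et al. (2025).

**Definition 1 (The core problem)** Independently for each $j\in[k]$, draw $r$ uniformly from $\{0,\dots,\rho\}$, a uniform $r$-set $\mathcal J_j\subseteq[d]$, and a uniform pattern $\mathcal B_j\in\{0,1\}^{\mathcal J_j}$. Put $F_j=(\mathcal J_j,\mathcal B_j)$ and $F=(F_1,\dots,F_k)$.

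A *structured* sample is a pair $(j,x)$ in which $j\in[k]$ is uniform and $x\in\{0,1\}^d$ is uniform subject to $x_{\mathcal J_j}=\mathcal B_j$. The learner reads $N$ structured samples and then accepts or rejects a test point. Its *advantage* is its probability of accepting a fresh structured sample minus its probability of accepting a uniform point of $[k]\times\{0,1\}^d$.

**Theorem 2 (Brown et al. (2022))** For $\rho=o(d^{1/4})$, a classical one-pass algorithm with constant advantage needs $\Omega(k^2d/(N\rho^4))$ bits.

The main theorem of Li et al. (2025, Theorem 4) states the bound $\Omega(k^2d/(NL\rho^2))$ for $L$ passes and $\rho=o(\sqrt d)$.

Both arguments study the joint distribution of the memory states at different times. A quantum memory has no such joint distribution. Quantum memory can also be exponentially smaller than classical memory on streams of classical samples (Zhao et al., 2026). This raises the following question.

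> *Question 1: To what extent do the multi-pass lower bounds survive when the learner can store qubits?*

### 1.1. Our contributions

Throughout, $1\le\rho\le d/2$ and $T=\lceil N/k\rceil$. An $(S,Q)$-algorithm keeps $S$ bits and $Q$ qubits between samples. All implied constants are absolute.

**Theorem 3** Every $L$-pass $(S,Q)$-algorithm with advantage $\delta>0$ on the core problem satisfies
$$S+Q=\Omega\left(\delta^2\left(\frac{kd}{\rho T^2L^2}+k\right)\right).$$

For $N=O(k)$ and $L=O(1)$ this gives $\Omega(kd/\rho)$ qubits, where Li et al. give $\Omega(kd/\rho^2)$ bits. The bound decays quadratically in $TL$, and this is the true rate.

**Theorem 4** There is a constant $C$ such that, for every $L$ and every $N\ge Ck\log_2(2d/\rho)$, some $L$-pass $(0,Q)$-algorithm has advantage at least $1/25$ with
$$Q=O\left(\frac{kd}{\rho T^2L^2}\log(TL)+k\log^2(TL)\right).$$

The two theorems determine the quantum memory complexity within a factor $O(\log^2(TL))$, in all five parameters. For $k=\rho=L=1$ and $N=\sqrt d$, they give $O(\log^2d)$ qubits, while Theorem 2 requires $\Omega(\sqrt d)$ bits.

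Our third theorem shows that the classical rate $1/(TL)$ persists when the learner has substantially fewer qubits than Theorem 4 uses.

**Theorem 5** Let $\Lambda=8^{\sqrt{\log_2(4T/\delta)}}$. Every $L$-pass $(S,Q)$-algorithm with advantage $\delta>0$ satisfies
$$S\cdot TL+Q\cdot T^2L^3=\Omega\left(\frac{\delta^2kd}{\rho\Lambda}\right).$$

For constant $\delta$ we have $\Lambda=T^{o(1)}$. With $N\ge k$, a learner therefore needs either $\Omega(k^2d/(NL\rho\Lambda))$ bits or $\Omega(k^3d/(N^2L^3\rho\Lambda))$ qubits. We do not know whether $L^3$ can be replaced by $L^2$ here.

A loss of the form $\Lambda$ is unavoidable even when $Q=0$. Appendix D.2 describes a classical two-pass algorithm for $\rho=1$ that uses $2^{-\Omega(\sqrt{\log T})}k^2d/N$ bits. So the statement of Li et al. also needs such a factor. The difficulty appears to be their inequality (3), whose left side is conditioned on the positions of a subpopulation while its right side is not. None of our proofs uses their theorem.

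**Corollary 6** Let $N\ge k$ and $d\ge4$. Consider either of these classes:

- direct sums of $k$ indicators, $h(j,x)=x_{i_j}$, on $[k]\times\{0,1\}^d$;
- classifiers $\mathbf 1[g(x)>0]$ on $\{0,1\}^d$, where $g$ is a sum of at most $k\le d/2$ monomials of degree at most two.

An $L$-pass $(S,Q)$-algorithm that learns the class with expected excess error at most $1/10$ on every distribution obeys Theorems 3 and 5 with $\rho=1$ and $\delta=1/40$. In particular, $S+Q=\Omega(k^3d/(N^2L^2))$.

#### 1.1.1. Quantum information complexity of Bit-Bias

In $\mathsf{Bit\text{-}Bias}(0,1/2)$, each of $n$ players holds a bit $X_p$, and they must tell the all-zero input from a uniform one. They pass around a quantum register $M$, and player $p_t$ acts in turn $t$. Let $O_p$ denote the registers of everyone except player $p$, as formalized in Section 2.2.

**Theorem 7** Suppose that a measurement of $M$ after $R$ turns solves $\mathsf{Bit\text{-}Bias}(0,1/2)$ with advantage $\delta$. Under the uniform input, let $a_t^-$ and $a_t^+$ be the values of $I(X_{p_t};M\mid O_{p_t})$ just before and just after turn $t$. Then
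$$\sum_{t=1}^R\left(\sqrt{a_t^-}+\sqrt{a_t^+}\right)=\Omega(\delta),\qquad\text{and hence}\qquad\sum_{t=1}^R(a_t^-+a_t^+)=\Omega(\delta^2/R).$$

The constants do not depend on $n$. This matters because our reduction uses $T$ players.

### 1.2. Related works

**Classical multi-pass lower bounds.** Li et al. (2025) combine the information measure of Braverman et al. (2024) with the cut-and-paste method of Jayram (2009). Kazemi and Jog (2026) sharpen the classical information bounds for Bit-Bias. Garg et al. (2026) give a classical framework for detecting planted structures.

**Quantum communication.** Jain et al. (2003) proved round-dependent bounds for multiparty disjointness by applying Uhlmann's theorem round by round. Our proof of Theorem 5 combines their method with a stopping argument for the classical messages. The quantities in Theorem 7 follow the quantum information cost of Touchette (2015).

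For two-party AND, Braverman et al. (2015) proved an information bound of $\tilde\Omega(1/R)$. Yao and Zhou (2026) obtained $\Omega(1/R)$ by a variational method, and theirs is the closest result to Theorem 7. Our proof uses the variational formula of Kosaki (1986) and resolvent estimates in the manner of Carlen and Vershynina (2020). The additional point is to combine the resolvents into local operators of norm at most one, so that any number of them can be multiplied without loss.

**Learning with quantum memory.** Liu et al. (2023) study hybrid memory for parity learning and other extractor-based problems. A recent preprint (arXiv:2612.45339) treats parity learning with fully quantum memory. As Brown et al. (2022) point out, the classes behind the core problem are poor extractors.

Our algorithm combines the Zeno mechanism of interaction-free measurement (Kwiat et al., 1995) with compression in the style of Schumacher (1995).

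## 2. Preliminaries

Standard facts about quantum information are collected in Appendix A.

### 2.1. Streaming algorithms

On each sample, an $(S,Q)$-algorithm applies a quantum instrument to its $Q$ qubits. The outcome is its next $S$-bit state. The instrument may depend on the sample, its position, the pass, and the current classical state. As in the classical model, computation within a step is not charged.

At the end, the algorithm measures its memory in a way that may depend on the test point. This includes learners that first output a classical hypothesis.

We allow a free read-only random string. In the lower bounds we fix this string by averaging.

### 2.2. Quantum protocols

Player $p\in[n]$ owns a register $A_p$. There is also a message register $M$, and possibly an idle register $B$. In turn $t\in[R]$, a predetermined player $p_t$ applies a unitary $V_t$ to $A_{p_t}M$. We write $O_p$ for all registers other than $A_p$ and $M$.

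A uniform input $X_p$ is stored in $A_p$ as a uniform superposition and is used only as a control. In an expression such as $I(X_p;M\mid O_p)$, the named inputs are measured and all others stay in superposition.

## 3. Proof Sketch

### 3.1. Task Definition

Fix the sequence $\mathbf s\in[k]^N$ of identifiers in the stream. Let $\omega_F$ be the final memory state given $F$ and $\mathbf s$, averaged over the features. For $i\notin\mathcal J_j$, let $F+(j,i,\beta)$ be $F$ with feature $i$ of subpopulation $j$ also fixed to $\beta$. With $h$ the Bures distance and $\beta$ a uniform bit, define
$$H_j(F,\mathbf s)=\sum_{i\notin\mathcal J_j}\mathbb E_\beta\,h^2\big(\omega_{F+(j,i,\beta)},\omega_F\big).$$
A variance inequality shows that advantage $\delta$ forces $\mathbb EH_j=\Omega(\delta^2d/\rho)$. Each term of $H_j$ is a Bit-Bias problem: one column of the data is either uniform or constant.

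### 3.2. Lower Bound for Bit-Bias

Changing one player's input can be imitated by an operator $K_p$ on that player's own register. We construct $K_p$ with two properties. It has norm at most one, and updating it in a turn costs only the square root of the information that moves *in that turn*. The product of the $K_p$ then imitates changing all the inputs, without acting on $M$.

### 3.3. Results for the Core Problem

Cut the stream into $T$ blocks, one for each player, so that there are $TL$ turns. Each turn moves $O(Q)$ information, shared among about $kd$ columns. A typical column therefore has $h\lesssim TL\sqrt{Q/(kd)}$. Section 3.1 requires $h\gtrsim\delta/\sqrt\rho$, which gives Theorem 3.

**Organization of the appendix.** Appendix B proves the protocol inequalities. Appendix C derives Theorems 3 and 5 and Corollary 6. Appendix D contains the algorithms.

## Appendix A. Basics of Quantum Information Theory

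All spaces are finite-dimensional, and entropies use natural logarithms. For a vector $\psi$, its reduced state on $E$ is $\psi|_E$. A *contraction* is an operator of norm at most one. For states $\alpha$ and $\sigma$, put
$$D(\alpha\|\sigma)=\operatorname{tr}\alpha(\ln\alpha-\ln\sigma),\qquad h^2(\alpha,\sigma)=1-\|\sqrt\alpha\sqrt\sigma\|_1.$$
We use the chain rule, data processing, Pinsker's inequality, and the following standard facts (see Wilde, 2017, for background).

- $h$ is a metric, $h^2$ is jointly convex, and $2h^2\le D$.
- (Uhlmann) For unit vectors $\psi,\varphi$, the maximum of $\operatorname{Re}\langle\psi,K\varphi\rangle$ over contractions $K$ acting outside $E$ is $1-h^2(\psi|_E,\varphi|_E)$. A unitary attains it.
- $I(X;M\mid E)\le2\ln\dim M$. If $X$ is classical, $I(X;E)$ is at most the entropy of $E$.
- For independent classical $X_1,\dots,X_n$, we have $\sum_pI(X_p;E)\le I(X_1\cdots X_n;E)$.

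**Fact 8** $\frac12\|\alpha-\sigma\|_1\le\|\sqrt\alpha-\sqrt\sigma\|_2\le2h(\alpha,\sigma)$.

**Proof** For the first inequality, apply Hölder's inequality to $\alpha-\sigma=\sqrt\alpha(\sqrt\alpha-\sqrt\sigma)+(\sqrt\alpha-\sqrt\sigma)\sqrt\sigma$. Hölder's inequality also gives
$$\|\sqrt\alpha\sqrt\sigma\|_1\le\|\alpha^{1/4}\|_4\,\|\alpha^{1/4}\sigma^{1/4}\|_2\,\|\sigma^{1/4}\|_4=(\operatorname{tr}\sqrt\alpha\sqrt\sigma)^{1/2}.$$
Hence $\|\sqrt\alpha-\sqrt\sigma\|_2^2\le2-2(1-h^2)^2\le4h^2$. ∎

**Fact 9** Let $X$ be classical. Let $\sigma^x$ be the state of $EM$ given $X=x$, and let $\sigma$ be the average state. Then
$$D(\sigma^x\|\sigma)-D(\sigma^x|_E\,\|\,\sigma|_E)\le\frac{I(X;M\mid E)}{\Pr[X=x]}.$$

**Proof** The left side is nonnegative for every $x$, and its mean is $I(X;M\mid E)$. ∎

## Appendix B. Information Complexity Lower Bounds for Bit-Bias

### B.1. Local contractions

Fix unit vectors $\psi,\varphi$ and a set of registers $E$ such that $D_E:=D(\psi|_E\,\|\,\varphi|_E)$ is finite. Write the spectral decompositions over the nonzero eigenvalues as
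$$\sigma=\varphi|_E=\sum_as_a\Pi_a,\qquad\alpha=\psi|_E=\sum_br_b\Pi'_b.$$
Define
$$v_E(\psi,\varphi)=\sum_{a,b}f(s_a/r_b)\,\Pi_a\Pi'_b\psi,\qquad f(x)=\sqrt x\,e^{-(\ln x)^2/2}.$$
If $\alpha=\sigma$, then $v_E=\psi$. If a unitary $V$ acts only on $E$, or only outside $E$, then
$$v_E(V\psi,V\varphi)=Vv_E(\psi,\varphi).\tag{1}$$

**Lemma 10** There is an absolute constant $C_0$ such that:

1. $v_E=K\varphi$ for some contraction $K$ acting outside $E$;
2. $1-\|v_E\|^2\le C_0D_E$;
3. $\|v_{E'}-v_E\|^2\le C_0(D_{E'}-D_E)$ whenever $E\subseteq E'$ and $D_{E'}<\infty$.

**Proof** *Part 1.* For a standard Gaussian $\xi$ we have $f(x)=\mathbb E\,x^{1/2+\mathrm i\xi}$. So $v_E=\mathbb E\,u_\xi$, where
$$u_\xi=\sigma^{1/2+\mathrm i\xi}\alpha^{-1/2-\mathrm i\xi}\psi$$
and powers are taken on supports. If $\Pi'$ projects onto the support of $\alpha$, then
$$u_\xi|_E=\sigma^{1/2+\mathrm i\xi}\,\Pi'\,\sigma^{1/2-\mathrm i\xi}\preceq\sigma.$$
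View vectors as matrices with rows indexed by $E$. The last display says $u_\xi u_\xi^\dagger\preceq\varphi\varphi^\dagger$, so $u_\xi=\varphi Z$ for a contraction $Z$. Right multiplication is an operator acting outside $E$. An average of contractions is a contraction, which proves the claim.

*Part 2.* The vectors $\Pi_a\Pi'_b\psi$ are pairwise orthogonal, with squared norms $r_b\operatorname{tr}(\Pi_a\Pi'_b)$. These numbers sum to one because $\operatorname{supp}\alpha\subseteq\operatorname{supp}\sigma$. Let $Y$ take the value $s_a/r_b$ with these probabilities. Then
$$\mathbb EY\le1,\qquad\mathbb E[-\ln Y]=D_E,\qquad\|v_E\|^2=\mathbb Ef(Y)^2.$$
The ratio $(y-f(y)^2)/(y-1-\ln y)$ tends to $0$, $2$ and $1$ as $y$ tends to $0$, $1$ and $\infty$. It is therefore bounded by a constant $C\ge1$, and
$$1-\|v_E\|^2\le(1-\mathbb EY)+C\,\mathbb E[Y-1-\ln Y]\le CD_E.$$

*Part 3.* For $\lambda>0$ and an operator $Z$, put
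$$\Gamma_\lambda(Z)=2\operatorname{Re}\langle\psi,Z\psi\rangle-\lambda\|Z\psi\|^2-\|Z^\dagger\varphi\|^2.$$
This concave quadratic does not depend on $E$. Among operators on $E$, it is stationary when $\sigma Z+\lambda Z\alpha=\alpha$. A solution is
$$Z_E(\lambda)=\sum_{a,b}\frac{\Pi_a\Pi'_b}{s_a/r_b+\lambda},\qquad\text{with}\qquad\Gamma_\lambda(Z_E)=\mathbb E\frac1{Y+\lambda}.$$
Consequently
$$\int_0^\infty\Big(\Gamma_\lambda(Z_E)-\frac1{1+\lambda}\Big)d\lambda=\mathbb E[-\ln Y]=D_E.$$
The operator $Z_E$ is also an operator on $E'$. Expanding $\Gamma_\lambda$ around its maximizer $Z_{E'}$ gives
$$\Gamma_\lambda(Z_{E'})-\Gamma_\lambda(Z_E)\ge\lambda\|(Z_{E'}-Z_E)\psi\|^2.$$
Integrating over $\lambda$,
$$\int_0^\infty\lambda\,\|(Z_{E'}(\lambda)-Z_E(\lambda))\psi\|^2\,d\lambda\le D_{E'}-D_E.\tag{2}$$

The function $f$ extends analytically to $\mathbb C\setminus(-\infty,0]$, where $|f(z)|\le e^{\pi^2/2}f(|z|)$. This bound tends to zero at $0$ and at $\infty$. Cauchy's formula on a keyhole contour gives
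$$f(x)=\int_0^\infty\frac{w(\lambda)}{x+\lambda}\,d\lambda,\qquad w(\lambda)=-\frac1\pi\operatorname{Im}f(-\lambda+\mathrm i0).$$
Moreover,
$$\int_0^\infty\frac{w(\lambda)^2}\lambda\,d\lambda\le\frac{e^{\pi^2}}{\pi^2}\int_0^\infty e^{-(\ln\lambda)^2}d\lambda<\infty.$$
Thus $v_{E'}-v_E=\int_0^\infty w(\lambda)(Z_{E'}-Z_E)\psi\,d\lambda$. Cauchy–Schwarz and (2) finish the proof. ∎

### B.2. Quantum messages

Consider a protocol with initial unit vector $\varphi$, and let $U_p$ be a unitary on $A_p$ for each $p$. Let $\varphi_t$, $\psi^p_t$ and $\psi^*_t$ be the vectors after $t$ turns when the protocol starts from $\varphi$, $U_p\varphi$ and $U_1\cdots U_n\varphi$, respectively. Put
$$D^+_{p,t}=D(\psi^p_t|_{O_pM}\,\|\,\varphi_t|_{O_pM}),\qquad D^-_{p,t}=D(\psi^p_t|_{O_p}\,\|\,\varphi_t|_{O_p}).$$
Assume that these are finite, and let $\varepsilon_{p,t}=D^+_{p,t}-D^-_{p,t}\ge0$.

**Lemma 11** Let $\Delta=\sum_{t=1}^R\big(\sqrt{\varepsilon_{p_t,t-1}}+\sqrt{\varepsilon_{p_t,t}}\big)$. Then $h^2(\psi^*_R|_M,\varphi_R|_M)\le C_0\Delta^2$.

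**Proof** Write $v^+_{p,t}=v_{O_pM}(\psi^p_t,\varphi_t)$ and $v^-_{p,t}=v_{O_p}(\psi^p_t,\varphi_t)$. We maintain contractions $K_{p,t}$ on $A_p$ such that $K_{p,t}\varphi_t=v^+_{p,t}$.

At time zero, take $K_{p,0}=U_p$. If $p\ne p_t$, take $K_{p,t}=K_{p,t-1}$. This is valid by (1), since $V_t$ acts within $O_pM$ and commutes with $K_{p,t-1}$. If $p=p_t$, choose $K_{p,t}$ by Part 1 of Lemma 10.

Let $\Theta_t=\prod_pK_{p,t}\,\varphi_t$, so that $\Theta_0=\psi^*_0$. For $p=p_t$, the unitary $V_t$ commutes with the contractions of all other players. Hence
$$V_t\Theta_{t-1}-\Theta_t=\Big(\prod_{q\ne p}K_{q,t}\Big)\big(V_tv^+_{p,t-1}-v^+_{p,t}\big).$$
Since $V_t$ acts outside $O_p$, equation (1) gives $V_tv^-_{p,t-1}=v^-_{p,t}$. By Part 3 of Lemma 10,
$$\|V_t\Theta_{t-1}-\Theta_t\|\le\|v^+_{p,t-1}-v^-_{p,t-1}\|+\|v^-_{p,t}-v^+_{p,t}\|\le\sqrt{C_0}\big(\sqrt{\varepsilon_{p,t-1}}+\sqrt{\varepsilon_{p,t}}\big).$$
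Summing over $t$ gives $\|\psi^*_R-\Theta_R\|^2\le C_0\Delta^2$.

Next we bound the loss of norm. The quantity $D^+_{p,t}$ starts at zero and changes only in the turns of $p$. In such a turn,
$$D^+_{p,t}=D^-_{p,t-1}+\varepsilon_{p,t}\le D^+_{p,t-1}+\varepsilon_{p,t}.$$
So $\sum_pD^+_{p,R}\le\Delta^2$. The operators $K_{p,R}^\dagger K_{p,R}$ commute and have spectra in $[0,1]$. By the union bound and Part 2 of Lemma 10,
$$1-\|\Theta_R\|^2\le\sum_p\big(1-\|v^+_{p,R}\|^2\big)\le C_0\Delta^2.$$

Finally, $\prod_pK_{p,R}$ is a contraction acting outside $M$. Uhlmann's theorem gives
$$2h^2\le2-2\operatorname{Re}\langle\psi^*_R,\Theta_R\rangle=\|\psi^*_R-\Theta_R\|^2+1-\|\Theta_R\|^2\le2C_0\Delta^2.\qquad∎$$

**Proof of Theorem 7** Let $U_p$ map the uniform superposition of $X_p$ to $|0\rangle$. Fact 9 gives $\varepsilon_{p_t,t-1}\le2a_t^-$ and $\varepsilon_{p_t,t}\le2a_t^+$. Fact 8 gives $\delta\le2h$. Now apply Lemma 11. ∎

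### B.3. Classical and quantum messages together

Now add a blackboard. When it contains $\tau$, the next player $p$ applies measurement operators $(G_{\tau,m})_m$ to $A_pM$ and appends the outcome $m$.

In the run from $\varphi$, let $\mu_0(\tau)$ be the probability of the prefix $\tau$, and let $\varphi_\tau$ be the normalized vector after it. Define $\mu_p(\tau)$ and $\psi^p_\tau$ likewise for the run from $U_p\varphi$. Let $\omega^0$ and $\omega^*$ be the final states of the blackboard and $M$ in the runs from $\varphi$ and from $U_1\cdots U_n\varphi$. Put
$$\mathcal D=\sum_pD(\mu_p\|\mu_0),\qquad\gamma_t=\mathbb E_{\tau\sim\mu_p,\,|\tau|=t}\ h^2\big(\psi^p_\tau|_{O_pM},\varphi_\tau|_{O_pM}\big)\quad\text{for }p=p_t.$$

**Lemma 12** $h^2(\omega^*,\omega^0)\le110\,\mathcal D+81\big(\sum_t\sqrt{\gamma_t}\big)^2$.

**Proof** Assume that $\mathcal D<\infty$.

*Step 1: a reference distribution.* We define a distribution $\nu$ on transcripts together with a set of *good* prefixes. The empty prefix is good. If $\tau$ is good and has length $t-1$, put $\nu(m\mid\tau)=\mu_{p_t}(m\mid\tau)$. Call $\tau m$ good if
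$$0<\nu(\tau m)\le4\mu_p(\tau m)\quad\text{for every }p\in[n].$$
All other prefixes are bad. After a bad prefix, $\nu$ follows $\mu_0$. The chain rule gives
$$D(\nu\|\mu_0)=\sum_t\ \sum_{\tau\text{ good},\,|\tau|=t-1}\nu(\tau)\,D\big(\mu_{p_t}(\cdot\mid\tau)\,\|\,\mu_0(\cdot\mid\tau)\big)\le4\mathcal D.$$

At a minimal bad prefix with $\nu>0$, one of two cases holds.

- If $\nu\ge2\mu_0$, then $\sqrt{\nu\mu_0}\le9(\sqrt\nu-\sqrt{\mu_0})^2$.
- Otherwise $\mu_p<\mu_0/2$ for some $p$, and $\sqrt{\nu\mu_0}\le\sqrt2\mu_0\le17(\sqrt{\mu_p}-\sqrt{\mu_0})^2$.

Minimal bad prefixes are disjoint events. By Cauchy–Schwarz, data processing and $2h^2\le D$, the bad complete transcripts contribute at most $36\mathcal D+17\mathcal D$ to $\sum_\tau\sqrt{\nu(\tau)\mu_0(\tau)}$. The whole sum is at least $1-2\mathcal D$. Hence
$$\sum_{\tau\text{ good},\,|\tau|=R}\sqrt{\nu(\tau)\mu_0(\tau)}\ge1-55\mathcal D.\tag{3}$$

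*Step 2: a modified run.* For good $\tau$ we define unitaries $U_{p,\tau}$ on $A_p$, starting from $U_{p,\emptyset}=U_p$. If $p$ wrote the last message of $\tau$, use Uhlmann's theorem to choose $U_{p,\tau}$ with
$$\|U_{p,\tau}\varphi_\tau-\psi^p_\tau\|^2=2h^2(\psi^p_\tau|_{O_pM},\varphi_\tau|_{O_pM}).$$
Otherwise keep the unitary of the parent prefix.

Regard a run as a unit vector with one orthogonal component for each prefix. Each turn is then an isometry. We modify the run from $U_1\cdots U_n\varphi$ so that its component on every good $\tau$ is
$$\sqrt{\nu(\tau)}\,\prod_qU_{q,\tau}\,\varphi_\tau.\tag{4}$$
This holds initially. Turn $t$, with $p=p_t$, is performed in three stages.

- (a) On each good $\tau$, replace $U_{p,\tau}\varphi_\tau$ by $\psi^p_\tau$ in (4).
- (b) Apply the true isometry. A child $\tau m$ of a good prefix now carries $\sqrt{\nu(\tau m)}\prod_{q\ne p}U_{q,\tau}\psi^p_{\tau m}$.
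- (c) On each good $\tau m$, replace $\psi^p_{\tau m}$ by $U_{p,\tau m}\varphi_{\tau m}$.

Each stage leaves a unit vector. Since $\nu\le4\mu_p$ on good prefixes, stage (c) moves the vector by at most $\sqrt{8\gamma_t}$.

Stage (a) changes nothing in the first turn of $p$. Otherwise let $t'$ be the previous turn of $p$, and let $\tau'$ be a good prefix of length $t'$. The intervening turns commute with $U_{p,\tau'}$. Summing over the extensions $\tau$ of $\tau'$ of length $t-1$,
$$\sum_\tau\Big\|\sqrt{\mu_0(\tau\mid\tau')}\,U_{p,\tau'}\varphi_\tau-\sqrt{\mu_p(\tau\mid\tau')}\,\psi^p_\tau\Big\|^2=\|U_{p,\tau'}\varphi_{\tau'}-\psi^p_{\tau'}\|^2.$$
For unit vectors $u,v$ and $a,b\ge0$,
$$b\|u-v\|\le\|au-bv\|+|a-b|\le2\|au-bv\|.$$
Together with $\nu\le4\mu_p$, these two displays show that stage (a) moves the vector by at most $\sqrt{32\gamma_{t'}}$.

*Step 3: conclusion.* The modified run ends within distance $9\sum_t\sqrt{\gamma_t}$ of the true run. Its output state $\tilde\omega$ therefore satisfies $2h^2(\omega^*,\tilde\omega)\le81(\sum_t\sqrt{\gamma_t})^2$.

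By (4), the states $\tilde\omega$ and $\omega^0$ have the same conditional state of $M$ on each good transcript. So (3) gives $h^2(\tilde\omega,\omega^0)\le55\mathcal D$. The triangle inequality completes the proof. ∎

## Appendix C. Reductions from Bit-Bias to the Core Problem

### C.1. A lower bound for a single subpopulation

Let $\delta(j,\mathbf s)\le1$ be the advantage given the test identifier $j$ and the stream identifiers $\mathbf s$. Then $\delta=\mathbb E_{j,\mathbf s}\delta(j,\mathbf s)$.

**Lemma 13** $\delta(j,\mathbf s)\le\big(\frac{48\rho}d\,\mathbb E_FH_j(F,\mathbf s)\big)^{1/2}$.

**Proof** Condition on the other subpopulations and on $r=|\mathcal J_j|$. The advantage is zero if $r=0$, so let $r\ge1$.

Represent $F_j$ by a uniform $r$-set $\mathcal J$ and an independent uniform $b\in\{0,1\}^d$, of which only $b_{\mathcal J}$ is used. Put $g(\mathcal J,b)=\sqrt{\omega_F}$, regarded as a vector under the norm $\|\cdot\|_2$.

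Let $F'$ be obtained by resampling $(\mathcal J,b)$. A test vector drawn according to $F_j$ is marginally uniform and independent of $F'$. By Fact 8, the conditional advantage is at most
$$\tfrac12\mathbb E\|\omega_F-\omega_{F'}\|_1\le\sqrt{2\operatorname{Var}g}.$$

Let $\eta=\mathbb E\|g(\mathcal J,b)-g(\mathcal J\setminus i,b)\|_2^2$, where $i$ is uniform in $\mathcal J$. We claim that $\operatorname{Var}g\le3r\eta$. The Efron–Stein inequality gives
$$\operatorname{Var}g\le\mathbb E\operatorname{Var}_{\mathcal J}g+\mathbb E\sum_{i\in\mathcal J}\operatorname{Var}_{b_i}g.$$
The second term is at most $r\eta$, because $g(\mathcal J\setminus i,b)$ does not depend on $b_i$.

For the first term, fix $b$ and reveal the elements of $\mathcal J$ in random order. At a given step, let $u,u'$ be independent choices of the next element. Let $\mathcal J$ be a uniform completion after $u$, and let $\mathcal J'$ be its image under the transposition of $u$ and $u'$. Then $\mathcal J'$ is a uniform completion after $u'$. By Jensen's inequality, the martingale increment has second moment at most $\frac12\mathbb E\|g(\mathcal J,b)-g(\mathcal J',b)\|_2^2$.

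Either $\mathcal J=\mathcal J'$ or $\mathcal J\setminus u=\mathcal J'\setminus u'$. So this moment, averaged over $b$, is at most $2\eta$. Summing over the $r$ steps proves the claim.

The set $\mathcal J\setminus i$ is a uniform $(r-1)$-set, and $i$ is uniform outside it. Fact 8 gives
$$\eta\le\frac4{d-r+1}\,\mathbb E\big[H_j\bigm||\mathcal J_j|=r-1\big].$$
Finally, $r/(d-r+1)\le2\rho/d$. Average over $r$ and the other subpopulations, using Jensen's inequality. ∎

### C.2. The protocol of a streaming algorithm

Fix $F$ and $\mathbf s$. Cut the stream into $n$ consecutive blocks, and let $m_{p,j}$ be the number of samples with identifier $j$ in block $p$.

A *column* is a pair $c=(j,i)$ with $i\notin\mathcal J_j$. Order the columns arbitrarily. Let $X^c_p\in\{0,1\}^{m_{p,j}}$ list feature $i$ of the samples with identifier $j$ in block $p$. These strings are independent and uniform. Player $p$ has input $X_p=(X^c_p)_c$.

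In each pass the players act in order, so $R=nL$. Each player runs the algorithm on one block through a dilation controlled by $X_p$, with fresh ancillas in $A_p$. The initial vector is a product over $A_1,\dots,A_n$ and $M$.

Given $c=(j,i)$ and a bit $\beta$, let $U_p$ map the uniform superposition of $X^c_p$ to $|\beta\cdots\beta\rangle$. The unchanged run ends with memory state $\omega_F$. The run with every $U_p$ applied ends with $\omega_{F+(j,i,\beta)}$. Outside $A_p$, applying $U_p$ alone has the same effect as conditioning on $X^c_p=\beta\cdots\beta$. This event has probability $2^{-m_{p,j}}$, so all divergences below are finite.

### C.3. Proof of Theorem 3

Store the classical bits as qubits, so that we may assume $S=0$. Use $n=T$ blocks of length at most $k$.

Let $e$ range over the $2TL$ moments just before or just after a turn, and let $p(e)$ be the player of that turn. At moment $e$, with $p=p(e)$, put
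$$a_e(c)=I(X^c_p;M\mid O_pX_p^{<c}).$$
By the chain rule,
$$\sum_ca_e(c)=I(X_p;M\mid O_p)\le2Q.\tag{5}$$

Fix $c=(j,i)$ and $\beta$. Add an idle register $B$ that holds computational-basis copies of $X_q^{<c}$ for all players $q$. This does not change the state of $M$.

Consider the divergences of player $p$ in this extended protocol. Once $A_p$ is traced out, the copy of $X_p^{<c}$ is that classical variable. The copies for $q\ne p$ are produced by an isometry on the other players' registers. This isometry commutes with every turn and changes neither divergence. By Fact 9, the quantity $\varepsilon$ at moment $e$ is at most $2^{m_{p(e),j}}a_e(c)$.

Let $W_j=\sum_p2^{m_{p,j}}$. Lemma 11 and Cauchy–Schwarz give
$$h^2(\omega_{F+(j,i,\beta)},\omega_F)\le2C_0LW_j\sum_ea_e(j,i).$$
Hence $H_j\le2C_0LW_j\mathcal I_j$, where $\mathcal I_j=\sum_{i,e}a_e(j,i)$.

By (5), $\mathbb E_j\mathcal I_j\le4TLQ/k$ for every $F$ and $\mathbf s$. Also $\mathbb E_{\mathbf s}W_j\le T(1+1/k)^k\le3T$. Lemma 13 and Cauchy–Schwarz now give
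$$\delta^2\le\frac{96C_0\rho L}d\cdot\mathbb EW_j\cdot\mathbb E\mathcal I_j=O\left(\frac{\rho T^2L^2Q}{kd}\right).$$

It remains to prove the additive term. Let $\bar\omega$ be the average final state, and let $\bar\omega_{F_j}$ be the average given $F_j$. A structured test vector is marginally uniform. So the advantage on identifier $j$ is at most
$$\tfrac12\mathbb E\|\bar\omega_{F_j}-\bar\omega\|_1\le\sqrt{I(F_j;M)/2}.$$
The $F_j$ are independent, so $\sum_jI(F_j;M)\le Q$. Therefore $\delta^2\le Q/(2k)$. ∎

### C.4. Proof of Theorem 5

Let $a=\lceil\sqrt{\log_2(4T/\delta)}\rceil$. Use blocks of length $\max(1,\lfloor k/2^a\rfloor)$, the last possibly shorter. Then $n\le2^{a+1}T$.

Call $j$ *light* if $m_{p,j}\le a$ for every $p$. With blocks of length one, every $j$ is light. Otherwise, $j$ fails to be light with probability at most $n2^{-a(a+1)}\le\delta/2$.

Fix $F$ and $\mathbf s$. Now $M$ holds only the $Q$ qubits, and each player ends a turn by writing the $S$ classical bits on the blackboard. For $p=p_t$, just after turn $t$, put
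$$g_t(c)=I(X^c_p;O_pM\mid\tau_{\le t}X_p^{<c}).$$

Any operator on $A_pM$ is a sum of at most $4^Q$ product operators, and player $p$ acts at most $L$ times. So each $\varphi_\tau$ has Schmidt rank at most $4^{QL}$ between $A_p$ and $O_pM$. Hence
$$\sum_cg_t(c)=I(X_p;O_pM\mid\tau_{\le t})\le2QL.\tag{6}$$
The transcript has $RS$ bits, so
$$\sum_cI(X^c;\tau\mid X^{<c})\le RS.\tag{7}$$

Fix $\beta$ and a column $c=(j,i)$ with $j$ light. For each value $y$ of $X^{<c}$, the earlier columns of all players, apply Lemma 12 to the protocol with those columns set to $y$. The event $X_p^c=\beta\cdots\beta$ has probability at least $2^{-a}$ and is independent of $y$. Writing mutual information as an average of divergences,
$$\mathbb E_y\mathcal D\le2^a\sum_pI(X^c_p;\tau\mid X^{<c})\le2^aI(X^c;\tau\mid X^{<c}).$$
In the same way, using $h^2\le D$ and with $p=p_t$,
$$\mathbb E_y\gamma_t\le2^aI(X^c_p;O_pM\mid\tau_{\le t}X^{<c})\le2^ag_t(c).$$
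The last step uses the chain rule and data processing, since the other players' earlier columns are obtained by measuring $O_p$.

Now use the joint convexity of $h^2$ and the bound $(\sum_t\sqrt{\gamma_t})^2\le R\sum_t\gamma_t$. Summing over columns with (6) and (7),
$$\sum_{j\text{ light}}H_j=O\big(2^a(RS+R^2QL)\big)=O\big(8^a(STL+QT^2L^3)\big).$$
Identifiers that are not light contribute at most $\delta/2$ to the advantage. By Lemma 13 and Jensen's inequality,
$$\frac{\delta^2}4\le\frac{48\rho}{kd}\,\mathbb E\sum_{j\text{ light}}H_j.$$
Since $8^a\le8\Lambda$, the theorem follows. ∎

### C.5. Proof of Corollary 6

The reduction is of the kind used by Brown et al. (2022). Take $\rho=1$. Use the read-only random string to attach a uniform label $y$ to each stream position. Give the learner the example $(j,x\oplus y\mathbf 1)$ with label $y$.

With probability $1/4$, subpopulation $j$ has a feature fixed to $0$, and that feature now equals the label. Otherwise, any free feature has error $1/2$. So the best direct sum of indicators has expected error at most $3/8$, and the learned hypothesis $\hat h$ has expected error at most $3/8+1/10$.

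On a test point $(j,x)$, draw a fresh $y$ and accept if $\hat h(j,x\oplus y\mathbf 1)=y$. A uniform point is accepted with probability exactly $1/2$. The advantage is therefore at least $1/40$.

For the second class, use $d-k$ features and append the indicator vector $z\in\{0,1\}^k$ of $j$. A direct sum of indicators then becomes $\mathbf 1[\sum_jz_jx_{i_j}>0]$. ∎

## Appendix D. Upper Bounds

### D.1. Proof of Theorem 4

Put $d'=\lceil d/\rho\rceil$, $t=\lfloor N/(4k)\rfloor$, $R=tL$ and $\theta=\pi/(2R)$. Let $Z_j$ be the set of features in $[d']$ that are fixed to $0$ in subpopulation $j$.

**The uncompressed algorithm.** For each $j$, keep a sample counter and $d'$ qubits, initially $|0\rangle$.

1. In every pass, on each of the first $t$ samples $(j,x)$ with identifier $j$, rotate all $d'$ qubits by the angle $\theta$. Then reset qubit $i$ to $|0\rangle$ whenever $x_i=1$.
2. In the last pass, on each of the next $t$ samples with identifier $j$, perform only the resets.
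3. Measure the qubits, and let $\hat Z_j$ be the set of positions that read $1$. Accept a test point $(j,y)$ if $y$ vanishes on $\hat Z_j$.

For $C$ large, Chebyshev's inequality shows that $j$ occurs at least $2t$ times except with probability $10^{-3}$. Since $\mathbb E|Z_j|\le1/2$, we also have $|Z_j|\le1000$ except with probability $10^{-3}$. Condition on $F$ and $\mathbf s$ with these two properties.

A qubit in $Z_j$ is rotated by $R\theta=\pi/2$ and ends in $|1\rangle$. Any other qubit ends in $|0\rangle$, unless its feature is free and equals zero throughout Step 2. So $\hat Z_j=Z_j$ except with probability $d'2^{-t}\le10^{-3}$.

**Compression.** Given the data, the qubits are in a pure product state after every step. Consider the qubit of a free feature at a fixed time. Its angle is $u\theta$, where $u$ counts the rotations since its last reset, or since the start.

For $v\le t$, the event $u\ge v$ forces $v$ distinct data bits to be zero. It therefore has probability at most $2^{-v}$. Averaged over the data, a measurement of the qubit would give $1$ with probability at most
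$$\theta^2\sum_{v\ge1}(2v-1)2^{-v}+2^{-t}=3\theta^2+2^{-t}.$$
These outcomes are independent across features. The total Hamming weight has mean at most $\bar w=3d'\theta^2+1001$. Let
$$w=\lceil6\bar w+2\log_2R+30\rceil.$$
By the Chernoff bound, the weight exceeds $w$ with probability at most $2^{-w}$.

After each step, the actual algorithm measures whether the weight exceeds $w$, and resets all $d'$ qubits if it does. On a pure state for which this outcome has probability $\zeta$, the operation causes a change of at most $\sqrt{2\zeta}$ in trace distance. Telescope along the uncompressed run, which has at most $2R$ steps, and average over the data. The total change is at most $2R\sqrt{2\cdot2^{-w}}<10^{-3}$.

Between samples, the state now lies in the span of the strings of weight at most $w$. Since $w\ge d'/R^2$, this space has dimension at most $(eR^2)^w$. Each subpopulation therefore needs
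$$O(w\log R)=O\big((d'/R^2+\log R)\log R\big)$$
qubits, including its counter. This is the claimed memory bound.

**Advantage.** With probability at least $1/2$ we have $|\mathcal J_j|\ge\rho/2$. In that case $\mathcal J_j$ meets $[d']$ with probability at least $1-e^{-1/2}$. Hence $\Pr[Z_j\ne\emptyset]\ge(1-e^{-1/2})/4$.

The test that uses $Z_j$ has advantage at least half of this, which exceeds $0.049$. We have $\hat Z_j\ne Z_j$ with probability at most $0.004$, which costs at most $0.008$. The advantage is therefore at least $1/25$. ∎

### D.2. Why Theorem 5 contains the factor $\Lambda$

**Proposition 14** For a large integer $a$, let $T=2^{3a^2}$, $k=T^3$, $N=kT$, $d=N^2$ and $\rho=1$. Some classical two-pass algorithm has advantage at least $1/20$ and uses $O(a2^{-a}k^2d/N)$ bits.

**Proof** The first pass stores all the identifiers, which takes $O(d)$ bits.

Cut the first half of the stream into $W=2^aT/2$ windows of length $k/2^a$. Each window in turn *picks* $q=k/(2W)$ identifiers that have not been picked before and occur in it at least $a$ times. If there are fewer, it picks all of them.

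A given identifier occurs at least $a$ times in a given window with probability at least $\frac12(a2^a)^{-a}\ge2^{-2a^2}$. At least $k/2$ identifiers are still available, so the number of candidates has mean at least $k2^{-2a^2-1}\ge2q$. Its variance is at most its mean, by negative association (Dubhashi and Ranjan, 1998). By Chebyshev's inequality, every window picks $q$ identifiers, except with probability $W2^{2a^2+3}/k=o(1)$.

In the second pass, for each picked $j$, track the set $Z_j$ of features that have been zero in all samples of $j$ since its window began. Inside the window this takes $d$ bits. Divide the rest of the stream into stretches $u=0,1,\dots$ of length $k$. Drop $j$ if, at the start of stretch $u$,
$$|Z_j|>1+500\,d\,2^{-a}e^{-u/4}.$$

The picks do not depend on later identifiers. So the expected number of free features in $Z_j$ at that moment is at most
$$d2^{-a}(1-1/(2k))^{uk}\le d2^{-a}e^{-u/2}.$$
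By Markov's inequality, $j$ is dropped with probability below $0.01$. With probability $1-o(1)$, no free feature survives to the end.

Set $Z_j=\emptyset$ for unpicked or dropped $j$, and accept $(j,y)$ if $y$ vanishes on $Z_j$. The advantage is at least $\frac12\cdot\frac14\cdot0.99\cdot\frac12-o(1)>\frac1{20}$.

At any time, at most $q$ identifiers are inside their windows, and at most $2^aq=k/T$ are in stretch $u$. A set in stretch $u$ takes $O(\log d+(a+u)d2^{-a}e^{-u/4})$ bits. The total memory is
$$O\big(d+qd+k\log d+a2^{-a}kd/T\big)=O(a2^{-a}k^2d/N).\qquad∎$$
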